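\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1. }}

\begin{document}

\title{Structured Tensor Approximation from Unaligned Lateral Slices via Adaptive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation of a tensor from a few of its $n$ lateral slices when each slice is
seen in its own unknown frame, that is, up to an element of a compact group $G$. The prior is a
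known basis of dimension $l$, possibly with a Tucker rank constraint, and the model mismatch is
arbitrary. For every compact group, we show that adaptive sampling achieves $1+\epsilon$ times the
error of the best fit to the best alignment of the full tensor, plus $\gamma$ times a known bound
on its norm. For Legendre, discrete cosine and equispaced Gaussian kernel bases, the number of
slices is linear in $l$, nearly linear in $\log(1/\gamma)$, and polynomial in $\log n$ and
$1/\epsilon$. For molecular Hessians in unknown orientations, it does not depend on the number of
atoms. For a general basis, $l$ is replaced by the rank of a Hadamard power. Three lower bounds
complement the result: for every infinite group, non-adaptive sampling needs $n/3$ slices already
for $l=2$; the factor $\log(1/\gamma)$ is necessary; and general bases need superlinearly many
slices, with an exponent that is unbounded over groups. The main tool is a proof that invariant
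polynomials of bounded degree separate orbits uniformly at every location and scale.
\end{abstract}

\section{Introduction}

Many tensors record a matrix that evolves along a trajectory, and each of their lateral slices is
expensive to acquire. In quantum chemistry, the slices are the nuclear Hessians along a reaction
path. Chae, Saleem, Bac, Mallikarjun Sharada and Mitra \cite{chae2026} reconstruct such a tensor
from $d$ of its $n$ slices. They combine a Legendre or discrete cosine transform (DCT) basis of
dimension $l$, Gaussian kernel interpolation, and a low-rank Tucker fit. The central question is
how small $d$ can be if the error is to stay comparable to the model mismatch. Their sampling
condition is of order $n$. For the linear basis model alone, $O(l/\epsilon)$ slices chosen in
advance are known to give a $1+\epsilon$ approximation \cite{chen2019,dolbeault2023}.

These results assume that all slices are written in a common frame in which the prior holds. A
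Hessian, however, changes when the molecule is rotated, while its physical content does not. A
sequence that is simple in one moving frame can be irregular in another, and frames fixed by a
rule, such as principal axes, become singular at symmetric configurations. The vibrational
frequencies, which are the target in \cite{chae2022}, depend on no frame at all. It is therefore
natural to ask for a reconstruction that competes with the best fit over \emph{all} choices of
frames. This is a nonlinear regression problem in the space of orbits of a group.

Earlier work treats special cases. Sign ambiguity gives a single-index model with link $|\cdot|$.
The guarantees for Lipschitz links \cite{gajjar2024,li2025} use nearly $l$ samples, but they carry
an additive error proportional to the size of the signal, and reducing it by a factor $\gamma$
costs a power of $1/\gamma$. For eigenvalue surfaces, Gutleb et al.\ \cite{gutleb2024} interpolate
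invariant polynomials and observe that an error $\gamma$ becomes $\sqrt\gamma$ where two surfaces
cross. Pradovera and Borghi \cite{pradovera2023} combine eigenvalue matching with adaptive
refinement. Invariants also govern the recovery of a single orbit from many noisy copies
\cite{bandeira2023}, and a fixed list of them is in general not bilipschitz \cite{cahill2024}. We
know of no earlier relative-error sampling guarantee for regression modulo a general compact group.

We give such a guarantee for every compact group and every basis. The method, called
\emph{Frame-free Tensor Approximation (FTA)}, uses its current estimate to decide which slices to
read next. Our results concern the number of slices. The fitting step is nonconvex, and we make no
claim about its running time.

\begin{itemize}
\item {\bf Sampling guarantee.} FTA attains a $1+\epsilon$ approximation under arbitrary mismatch,
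up to an additive term that halves with each batch. For the bases above, its sampling complexity is
linear in $l$ up to logarithmic factors (Theorem~\ref{thm:main}).
\item {\bf Lower bounds.} Adaptivity, the logarithmic cost of the additive term, and a superlinear
cost for general bases are all necessary (Theorem~\ref{thm:lower}). None of them arises in the
aligned linear model.
\item {\bf Uniform separation of orbits.} Invariants of bounded degree, chosen according to
location and scale, resolve the orbit distance with a uniform constant (Lemma~\ref{lem:sep}).
\end{itemize}

\section{Preliminaries}

For a tensor $\cY\in\RR^{k\times n\times N}$, we write $Y_t=\cY(:,t,:)\in\RR^{k\times N}$ for its
$t$th lateral slice, where $t\in[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the Euclidean norm of a
vector and the Frobenius norm of a slice or tensor. The closed ball with center $x$ and radius $r$
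is $\BB(x,r)$. Throughout, $G$ is a compact subgroup of $O(k)$, acting on slices by left
multiplication. A function $q$ is \emph{invariant} if $q(gx)=q(x)$ for all $g\in G$.

\begin{definition}{\bf (Orbit distance)} For slices $x,y$ and tensors $\cH,\cY$, let
\[
\rho(x,y)=\min_{g\in G}\|x-gy\|,\qquad \dist^2(\cH,\cY)=\sum_{t=1}^n\rho(H_t,Y_t)^2 .
\]
\end{definition}
Both are symmetric and satisfy the triangle inequality. Also,
$\rho(x,y)\ge\big|\|x\|-\|y\|\big|$.

\begin{definition}{\bf (Product dimension)} For a nonzero matrix $\bS\in\RR^{n\times l}$, let
$\mathcal S^j\subset\RR^n$ be the span of all entrywise products of $j$ columns of $\bS$, with
repetition allowed. Let $l_j=\dim\mathcal S^j$.
\end{definition}
Equivalently, $l_j$ is the rank of the $j$th Hadamard power of $\bS\bS^\top$. We have
$l_j\le\binom{l+j-1}{j}$. Moreover $l_j\le l_{j+1}$, because multiplication by a generic element of
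$\mathcal S^1$ is injective on $\mathcal S^j$.

\section{Problem Formulation and Optimization}

\subsection{System model}
Let $\cH\in\RR^{k\times n\times N}$ be an arbitrary fixed tensor, and suppose that a bound
$B\ge\|\cH\|$ is known. Every orthogonal action of a compact group on a finite-dimensional space of
slices has this form with $N=1$. We allow $N>1$ because our bounds do not depend on $N$.

\head{Unaligned lateral slice sampling} A query $t\in[n]$ returns $g_tH_t$ for an unknown and
arbitrary $g_t\in G$. A method is \emph{non-adaptive} if it chooses all of its queries, possibly at
random, before seeing any answer.

\head{Basis representation} Given a basis matrix $\bS\in\RR^{n\times l}$, the model space is
\[
\cM=\{\mathcal Q\times_2\bS:\ \mathcal Q\in\RR^{k\times l\times N}\}.
\]
Its elements have slices $Y_t=\sum_j\bS(t,j)Q_j$. Further priors, such as symmetry or a bound on
the multilinear rank, are described by a known closed set $\cM_0\subset\cM$ that contains $0$. The
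\emph{mismatch} is
\[
\Delta=\min_{\cY\in\cM_0}\dist(\cH,\cY).
\]
This is the error of an oracle that sees every slice and optimizes the frames and the coefficients
jointly. It is at most the mismatch in any given choice of frames.

\subsection{Optimization}
Each stage of FTA starts from an estimate $\cP\in\cM_0$ and has three steps.

\head{1. Grouping} The indices are split into at most $\log_2(2n)$ groups by repeated use of
Lemma~\ref{lem:half}. Each group contains at least half of the indices not yet assigned. This step
reads no slices.

\head{2. Loss estimation} The change in squared error caused by moving from $\cP$ to $\cY$ is
\begin{equation}\label{eq:f}
F(\cY)=\sum_{t=1}^n f_t(\cY),\qquad f_t(\cY)=\rho(H_t,Y_t)^2-\rho(H_t,P_t)^2 .
\end{equation}
Each $f_t$ can be evaluated from $g_tH_t$. From each group $T_0$ we draw $d_0$ indices
independently and uniformly. For $t\in T_0$, we set
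\begin{equation}\label{eq:w}
w_t=\frac{|T_0|}{d_0}\cdot(\text{number of times $t$ is drawn}).
\end{equation}
Then $\sum_t w_tf_t$ is an unbiased estimate of $F$. We let $\hat F$ be the pointwise median of an
odd number $M$ of independent such estimates.

\head{3. Update} We minimize $\hat F$ over a trust region around $\cP$. The minimum exists because
$\hat F$ is continuous and the region is compact. Algorithm~\ref{alg} summarizes the method. The
parameters $\theta$, $d_0$ and $M$ are fixed in Section~\ref{sec:proof}.

\begin{algorithm}[t]
\caption{FTA Algorithm}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $\bS$, $G$, $\cM_0$, $B$, and query access to the unaligned slices
\State {\bf Initialization:} $\cP^0=0$ and $L=\lceil\log_2(1/\gamma)\rceil$
\For{$i=0,\dots,L-1$}
\State Set $R_i=2^{-i}B$. Form the groups from Lemma~\ref{lem:half} with center $\cP^i$ and radius
$64R_i/\epsilon$.
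\State Read one batch of slices and form $\hat F$ from \eqref{eq:f} and \eqref{eq:w}.
\State Let $\cP^{i+1}$ minimize $\hat F$ over $\{\cY\in\cM_0:\dist(\cY,\cP^i)\le4R_i\}$.
\EndFor
\State {\bf Output:} $\hat\cH=\cP^L$
\end{algorithmic}
\end{algorithm}

\section{Main Theorem and Analysis}

\subsection{Main result}

\begin{theorem}\label{thm:main}
For every compact group $G\subset O(k)$ there are an integer $\beta$ and a constant $C$ with the
following property. Let $n,N,\bS,\cM_0$ and $\cH$ be arbitrary, with $\|\cH\|\le B$. Let
$\epsilon,\gamma,\delta\in(0,1/2]$ and $L=\lceil\log_2(1/\gamma)\rceil$. Then FTA reads
\begin{equation}\label{eq:d}
d\le C\,l_\beta\left(\frac{\log_2(2n)}{\epsilon}\right)^{C}L\log\frac{2L}{\delta}
\end{equation}
unaligned slices in $L$ batches. With probability at least $1-\delta$, its output
$\hat\cH\in\cM_0$ satisfies
\begin{equation}\label{eq:err}
\dist(\cH,\hat\cH)\le(1+\epsilon)\Delta+\gamma B .
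\end{equation}
\end{theorem}

The lower bounds apply to a much weaker requirement. Take $\cM_0=\cM$ and $A\ge1$. Call a method
\emph{$(A,\gamma)$-accurate} if, for every $N$, $B$ and $\cH$ with $\|\cH\|\le B$, it returns with
probability at least $2/3$ some tensor within distance $A\Delta+\gamma B$ of $\cH$. The output need
not lie in $\cM$. Here $d$ denotes the worst-case expected number of slices read.

\begin{theorem}\label{thm:lower}
The following hold for $(A,\gamma)$-accurate methods.
\begin{enumerate}
\item[(a)] Let $G$ be infinite, let $\bS$ have rows $(1,t)$ for $t\in[n]$, and let
$\gamma<1/(8An^{3/2})$. Every non-adaptive method has $d\ge n/3$.
\item[(b)] Let $G$ be infinite, let $l$ be even, and let $0<\gamma\le(10A)^{-8}/l$. There is a basis
matrix with $l$ columns and $l_j\le jl$ for all $j$, for which every method has
\[
d\ge\frac{l\log(1/\gamma)}{36\log(10A)} .
\]
\item[(c)] Let $b=2$ and let $G$ be any nontrivial group, or let $b\ge2$ and let $G$ be the group
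of permutation matrices of size $k=2^{2b-1}$. There is $c_G>0$ such that, for every integer
$h\ge1$, some basis matrix with $l=bh+1$ columns and $n=h^b$ rows forces $d\ge h^b/3$ on every
method whenever $\gamma<c_G/\sqrt n$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:lower} in
Appendix~\ref{app:lower}.

\subsection{Discussion}

\head{Interpreting the error} The first term in \eqref{eq:err} is within a factor $1+\epsilon$ of
the best possible error in $\cM_0$. The second decays geometrically in the number of batches. There
is no condition on the initialization, the coherence of $\bS$, or the distribution of the mismatch.
The trajectory may pass through symmetric configurations, or arbitrarily close to them.

\head{The role of $\bS$} Suppose that the columns of $\bS$ lie in the span of the vectors
$(a_tu_t^{\,j})_{t\in[n]}$, $0\le j<l$, for some real numbers $a_t,u_t$. Then
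\begin{equation}\label{eq:small}
l_\beta\le\beta(l-1)+1 .
\end{equation}
This covers the first $l$ Legendre polynomials at arbitrary coordinates $s_t$, with $u_t=s_t$. It
covers the first $l$ DCT vectors $\cos(j\vartheta_t)$, with $u_t=\cos\vartheta_t$. It also covers
$l$ Gaussian kernels of bandwidth $\sigma$ whose centers have equal spacing $h$, with
$u_t=e^{hs_t/\sigma^2}$. Piecewise polynomials on a fixed partition satisfy $l_\beta\le\beta l$. In
all these cases, losing the frames costs only a factor that is logarithmic in $n$ and $1/\gamma$ to
a fixed power, for fixed $G$, $\epsilon$ and $\delta$.

General bases behave differently. For $G=\{\pm1\}$ we may take $\beta=2$
(Appendix~\ref{app:sep}). Theorems~\ref{thm:main} and~\ref{thm:lower}(c) then show that the
worst-case complexity is $l^2$, up to logarithmic factors. By the permutation example, no fixed
power of $l$ suffices for all groups.

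\head{Adaptivity} Take the basis of Theorem~\ref{thm:lower}(a), with $\gamma=n^{-2}$ and $n$ large.
Uniform sampling, leverage score sampling and every other non-adaptive design need a third of the
slices. FTA needs $(\log n)^{O(1)}$.

\section{Proof and Key Lemmas for Main Result}\label{sec:proof}

The proof uses three lemmas, which are proved in the appendices. Lemma~\ref{lem:sep} separates
orbits by polynomials. Lemma~\ref{lem:lin} turns these polynomials into local coordinates in which
the model is linear. Lemma~\ref{lem:half} uses the coordinates to estimate the loss from few
slices.

\begin{lemma}\label{lem:sep}
There are an integer $\beta\ge1$ and $c\in(0,1]$, depending only on $G$, such that the following
holds for every $N$. If $x,y\in\RR^{k\times N}$ and $r=\rho(x,y)>0$, then some invariant polynomial
$q$ of degree at most $\beta$ satisfies
\[
|q|\le1\ \text{ on }\BB(x,r),\qquad |q(y)-q(x)|\ge c .
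\]
\end{lemma}

\head{Remark} That invariants separate orbits is classical. The point is that $\beta$ and $c$ do
not deteriorate as $r\to0$, or as $x$ approaches a point with a larger stabilizer.
Theorem~\ref{thm:main} holds with any $\beta$ for which this lemma holds.

\begin{lemma}\label{lem:lin}
Consider slices in $\RR^{k\times\kappa}$. There are $D\le(k\kappa+1)^\beta$ and invariant maps
$\phi_{x,\tau}:\RR^{k\times\kappa}\to\RR^D$, one for each slice $x$ and each $\tau>0$, with the
following properties.
\begin{enumerate}
\item[(i)] If $r=\rho(x,y)$, then $\|\phi_{x,\tau}(y)\|_\infty\le2\max\{1,2r/\tau\}^\beta$. If
$r\le\tau$, then also $\|\phi_{x,\tau}(y)\|_\infty\le\beta^2r/\tau$.
\item[(ii)] If $\rho(x,y)\le\tau$, then for every $y'$,
\[
\|\phi_{x,\tau}(y)-\phi_{x,\tau}(y')\|_\infty\ge
\frac cD\min\Big\{1,\frac{\rho(y,y')}{4\tau}\Big\}^\beta .
\]
\item[(iii)] Fix $\tau$ and a model tensor $\cP$ with $N=\kappa$. As $\cY$ ranges over the model
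tensors, the vectors $(\phi_{P_t,\tau}(Y_t))_{t\in[n]}$ span a space of dimension at most
$Dl_\beta$.
\end{enumerate}
\end{lemma}

\head{Remark} These coordinates are informative only at distances comparable to $\tau$. We
therefore use logarithmically many scales at once.

\begin{lemma}\label{lem:half}
There are $\theta_0,C_0,C_1>0$, depending only on $G$, such that the following holds. Let
$\cP\in\cM$, $R>0$, $\emptyset\ne T\subset[n]$ and $0<\theta\le\theta_0/\log_2(2n)$. There is a set
$T_0\subset T$, independent of $\cH$, with $|T_0|\ge|T|/2$ and the following property. Draw
$d_0=\lceil l_\beta\theta^{-C_1}\rceil$ indices from $T_0$ and define $w_t$ by \eqref{eq:w}. If
$\dist(\cH,\cP)\le R$, then with probability at least $1-2\sqrt\theta$,
\[
\Big|\sum_{t\in T_0}(w_t-1)f_t(\cY)\Big|\le C_0\sqrt\theta\,R^2
\quad\text{for all $\cY\in\cM$ with $\dist(\cY,\cP)\le R$.}
\]
\end{lemma}

\head{Remark} The proof borrows several devices. Repeated halving with a leave-one-out bound is due
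to Cohen et al.\ \cite{cohen2015}. Decomposition by magnitude goes back to Bourgain, Lindenstrauss
and Milman \cite{blm1989}. Subtracting the current residual and discarding its large entries follows
Musco et al.\ \cite{musco2022}. Multiscale weights and iterative refinement are used by Jambulapati
et al.\ \cite{jlls2024} for losses of linear forms. Lemmas~\ref{lem:sep} and~\ref{lem:lin} make
these devices available on orbit spaces. A random projection, applied only in the design and the
analysis, removes the dependence on $N$.

\head{Proof of Theorem~\ref{thm:main}}
Let $\alpha=2^{-21}\epsilon^4$ and $\theta=\theta_1\epsilon^8/\log_2^2(2n)$. Choose
$\theta_1=\theta_1(G)$ so small that Lemma~\ref{lem:half} applies and
\[
C_0\sqrt\theta\log_2(2n)\le\alpha,\qquad 2\sqrt\theta\log_2(2n)\le0.1 .
\]
Write $E_i=\dist(\cH,\cP^i)$ and $\bar R_i=64R_i/\epsilon$. Condition on the stages before $i$, and
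suppose that $E_i\le\bar R_i$. Summing Lemma~\ref{lem:half} over the groups shows that, with
probability at least $0.9$, a single estimate is within $\alpha\bar R_i^2$ of $F$ on the whole
trust region. If more than half of the $M$ estimates have this property, then so does their median.
By Hoeffding's inequality, $M=O(\log(2L/\delta))$ makes the failure probability at most $\delta/L$.
The total number of queries is at most $LMd_0\log_2(2n)$, which gives \eqref{eq:d}.

We have $2\alpha\bar R_i^2=(\epsilon R_i/16)^2$. Hence, with probability at least $1-\delta$, every
stage with $E_i\le\bar R_i$ satisfies
\begin{equation}\label{eq:step}
E_{i+1}\le\dist(\cH,\cY)+\epsilon R_i/16
\quad\text{for all $\cY\in\cM_0$ with $\dist(\cY,\cP^i)\le4R_i$.}
\end{equation}
Assume this event, and let $\cY^*\in\cM_0$ attain $\Delta$. Note that $\Delta\le E_0\le R_0$.

First consider the stages with $R_i\ge\Delta$. If $E_i\le3R_i$, then
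$\dist(\cY^*,\cP^i)\le4R_i$, and \eqref{eq:step} gives
\begin{equation}\label{eq:phase}
E_{i+1}\le\Delta+\epsilon R_i/16 .
\end{equation}
This implies $E_{i+1}\le3R_{i+1}$ whenever $R_{i+1}\ge\Delta$. By induction, \eqref{eq:phase} holds
at all these stages. If $R_{L-1}\ge\Delta$, we obtain $E_L\le\Delta+\gamma B$ and are done.

Otherwise, the last of these stages has $R_i<2\Delta$, so it ends with error at most
$(1+\epsilon/8)\Delta$. Next consider the stages with $\epsilon\Delta/32\le R_i<\Delta$. Here
$\bar R_i\ge2\Delta$. As long as $E_i\le2\Delta$, we may take $\cY=\cP^i$ in \eqref{eq:step}. The
resulting increases sum to at most $\epsilon\Delta/8$, so the condition $E_i\le2\Delta$ persists.
In the remaining stages $R_i<\epsilon\Delta/32$, and the trust regions limit the total movement to
$\sum_i4R_i\le\epsilon\Delta/4$. Thus $E_L\le(1+\epsilon/2)\Delta$. \qed

\section{Applications}

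We specialize Theorem~\ref{thm:main} to the settings that motivate \cite{chae2026}.

\subsection{Application: Quantum chemistry}
A Cartesian Hessian of size $m\times m$ consists of $(m/3)^2$ blocks of size $3\times3$. A rotation
$U$ of the molecule conjugates every block by $U$. Store the vectorized blocks as columns, so that
$k=9$, $N=(m/3)^2$ and $G=\{U\otimes U:U\in SO(3)\}$. Then $\beta$ and $C$ are absolute constants.
With a Legendre or DCT basis, \eqref{eq:d} and \eqref{eq:small} give a number of Hessians that is
linear in $l$ and independent of $m$. The set $\cM_0$ may impose symmetric slices and multilinear
rank at most $(r_1,r_2,r_1)$ in the original layout.

If only the eigenvalues are kept, let $O(m)$ act by conjugation on symmetric matrices. By the
Hoffman--Wielandt inequality, $\rho$ is the Euclidean distance between sorted spectra. Thus
\eqref{eq:err} bounds the Frobenius error of the matrix of Hessian eigenvalues, for any basis and
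any mismatch. In this case the constants depend on $m$.

\subsection{Application: Spatiotemporal sensing}
Suppose that $N$ sensors record a complex field, and that each snapshot has its own unknown global
phase. Then $k=2$ and $G=SO(2)$, and the number of snapshots is independent of $N$.

Local smoothness can replace a global basis. For any $G$, suppose that in some unknown frames the
slices are samples of a curve on $[0,1]$ whose derivatives of orders $0,\dots,s$ have norm at most
one. Piecewise Taylor approximation on $h$ equal intervals gives $\Delta\le\sqrt n\,h^{-s}$ with
$l=sh$. Take $B=\sqrt n$ and $\gamma=h^{-s}$, where $h\ge2$. For fixed $G$, $s$, $\epsilon$ and
$\delta$, FTA has root mean square error $O(h^{-s})$ from $h\,(\log nh)^{O(1)}$ slices.

\section{Conclusions}

For every compact group, a tensor can be approximated almost as well as its best aligned model from
few unaligned slices. For the standard bases, the count is linear in the basis dimension up to
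logarithmic factors. For infinite groups, this requires adaptive sampling. Our proof obtains
$\beta$ and $C$ by compactness and does not give practical values for them. Explicit constants for
$SO(3)$, the optimal dependence on $\epsilon$, and efficient implementations remain open.

\appendices

\section{Technical preliminaries}

We use the following standard facts.

\head{Polynomial inequalities} Let $q$ have degree at most $\beta$, with $|q|\le1$ on $\BB(x,r)$.
Chebyshev's and Markov's inequalities, applied on lines through $x$, give
\begin{equation}\label{eq:cheb}
|q|\le(2a)^\beta\ \text{ on }\BB(x,ar)\text{ for }a\ge1,\qquad
|q(z)-q(x)|\le\beta^2\|z-x\|/r\ \text{ for }z\in\BB(x,r).
\end{equation}

\head{Invariant theory} Let a compact Lie group $G$ act orthogonally on a finite-dimensional space
$V$. The invariant polynomials separate orbits, and they have finitely many generators
$\sigma=(\sigma_1,\dots,\sigma_e)$. By Schwarz's theorem \cite{schwarz1975}, every invariant
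$C^\infty$ function on $V$ equals $\Phi\circ\sigma$ for some $\Phi\in C^\infty(\RR^e)$. For
$v\in V$, let $G_v$ be the stabilizer and let $V_v$ be the orthogonal complement of the tangent
space of the orbit at $v$. By the slice theorem \cite{bredon1972}, for small $r_0>0$ the map
$(g,u)\mapsto g(v+u)$ induces a diffeomorphism from $G\times_{G_v}\{u\in V_v:\|u\|<r_0\}$ onto an
open neighborhood of the orbit.

\head{Random projection} Let $\Pi\in\RR^{N\times\kappa}$ have independent uniform entries
$\pm\kappa^{-1/2}$. Fix a space of row vectors of dimension at most $3k$, and let $0<\theta<1$.
Except with probability $2(36/\theta)^{3k}e^{-c_0\theta^2\kappa}$, all $u$ in this space satisfy
$\big|\|u\Pi\|^2-\|u\|^2\big|\le\theta\|u\|^2$. Here $c_0>0$ is absolute. This follows from
\cite{achlioptas2003} and the net argument of \cite{baraniuk2008}.

The next lemma is a block form of the leave-one-out argument of \cite{cohen2015}.

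\begin{lemma}\label{lem:loo}
Let $U$ be a subspace of $(\RR^D)^T$. Let $\Gamma\subset T$ contain each index independently with
probability $\lambda$. The expected number of $t\in T$ for which some $z\in U$ satisfies
$\|z_t\|^2>\sum_{u\in\Gamma}\|z_u\|^2$ is at most $2\dim U/\lambda$. It is zero if $\lambda=1$.
\end{lemma}
\begin{proof}
Call $t$ dominant if some $z\in U$ has $\|z_t\|^2>\sum_{u\in\Gamma\setminus\{t\}}\|z_u\|^2$.
Consider the orthogonal projector onto the restriction of $U$ to $\Gamma$. If $t\in\Gamma$ is
dominant, the $t$th diagonal block of this projector has trace greater than $1/2$. Hence $\Gamma$
contains at most $2\dim U$ dominant indices. Dominance of $t$ is independent of the event
$t\in\Gamma$, so $\lambda\sum_t\Pr[t\text{ is dominant}]\le2\dim U$. Every index counted in the
lemma is dominant and lies outside $\Gamma$.
\end{proof}

The second half of the next proof is the perceptron covering argument; see \cite{zhang2002}.

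\begin{lemma}\label{lem:cover}
Let $a_1,\dots,a_p\in\RR^p$ have norm at most one, and let $0<\eta\le1\le Z$. The set
\[
\Big\{z\in\RR^p:\ \|z\|_\infty\le Z,\ \sum_i\min\{z_i^2,1\}\le s\Big\}
\]
can be split into at most $(9p^3Z/\eta)^{s/\eta^2}$ classes such that
$|\langle a_i,z-z'\rangle|\le4\eta$ for all $i$ and all $z,z'$ in the same class.
\end{lemma}
\begin{proof}
Let $h=\lfloor s/\eta^2\rfloor$. At most $h$ entries of $z$ exceed one in magnitude. Round them
toward zero to multiples of $\eta/p$. The Euclidean error is at most $\eta$, and there are at most
$(3p^2Z/\eta)^h$ outcomes. The other entries form a vector $u$ with $\|u\|^2\le s$. While some
$|\langle a_i,u\rangle|$ exceeds $\eta$, subtract
$\eta\operatorname{sign}(\langle a_i,u\rangle)a_i$ from $u$. Each step lowers $\|u\|^2$ by more than
$\eta^2$. There are therefore at most $h$ steps, and at most $(3p)^h$ sequences of steps. The
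rounded entries and the sequence determine every $\langle a_i,z\rangle$ to within $2\eta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

Choose $W\in\RR^{N\times2k}$ whose nonzero columns form an orthonormal basis of the span of the
rows of $x$ and $y$. The linear map $z\mapsto zW$ commutes with $G$, does not increase norms, and
preserves $\rho(x,y)$. It is thus enough to treat $N=2k$. We prove the statement for every
orthogonal action of a compact Lie group on a fixed space $V$, by induction on $\dim V$. The case
$\dim V=0$ is vacuous.

After replacing $y$ by a point of its orbit and rescaling, we may assume that $(x,y)$ lies in the
compact set
\[
\Sigma=\big\{(x,y):\ \|x-y\|=\rho(x,y),\ \max\{\|x\|,\|x-y\|\}=1\big\}.
\]
It suffices to find $\beta$ and $c$ that work in a neighborhood of each $(x_0,y_0)\in\Sigma$. If
$x_0\ne y_0$, the two orbits differ. Take an invariant polynomial that separates them, and scale it
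to be bounded by one on $\BB(0,2)$. By continuity, it works for all nearby pairs.

It remains to treat $x_0=y_0=v$, where $\|v\|=1$. Below, $C$ denotes constants that may depend on
the action and on $v$, but not on $x$ or $y$.

\head{The action of the stabilizer} Since the orbit lies on a sphere, $v\in V_v$. Write
$V_v=\RR v\oplus V'$ orthogonally. The group $G_v$ fixes $v$ and preserves $V'$, and the induction
hypothesis applies to $V'$. The statement for $G_v$ acting on $V_v$ follows. Indeed, take two points
of $V_v$ at orbit distance $r$. If their $v$-coordinates differ by at least $r/\sqrt2$, use an
affine function of that coordinate. Otherwise their projections to $V'$ have orbit distance between
$r/\sqrt2$ and $r$. Use the polynomial for these projections, divided by the constant from
\eqref{eq:cheb} with $a=\sqrt2$. Let $\beta',c'$ be the resulting constants for $V_v$.

\head{Extension to $V$} Let $p_1,\dots,p_\nu$ be a basis of the $G_v$-invariant polynomials of
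degree at most $\beta'$ on $V_v$. By the slice theorem, $g(v+u)\mapsto p_i(u)$ is a well-defined
smooth $G$-invariant function near the orbit of $v$. Multiply it by a smooth cutoff in $\|u\|^2$
that equals one near zero, and extend it by zero. Schwarz's theorem gives smooth functions $\Phi_i$
with $\Phi_i(\sigma(v+u))=p_i(u)$ for all small $u\in V_v$.

Let $\mathfrak m$ be a complement of the Lie algebra of $G_v$ in that of $G$. The map
$(X,u)\mapsto e^X(v+u)$ on $\mathfrak m\times V_v$ has invertible derivative at the origin. Its
local inverse gives a smooth map $\pi$ from a small ball $\BB_0$ around $v$ to $V_v$, such that
$\pi(v)=0$ and $z$ lies in the orbit of $v+\pi(z)$. After shrinking $\BB_0$, the map $\pi$ is
$\Lambda$-Lipschitz for some $\Lambda\ge1$, and
\begin{equation}\label{eq:ext}
\|\pi(z)\|\le1,\qquad \Phi_i(\sigma(z))=p_i(\pi(z))\qquad(z\in\BB_0).
\end{equation}

\head{Truncation to a polynomial} Let $(x,y)\in\Sigma$ be so close to $(v,v)$ that
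$\BB(x,r)\subset\BB_0$, where $r=\|x-y\|>0$. Since $G_v\subset G$ fixes $v$, the $G_v$-orbit
distance between $\pi(x)$ and $\pi(y)$ is at least $r$. Hence some $p=\sum_ia_ip_i$ satisfies
\[
|p|\le1\ \text{ on }\BB(\pi(x),r),\qquad |p(\pi(y))-p(\pi(x))|\ge c' .
\]
By \eqref{eq:cheb}, $|p\circ\pi|\le(2\Lambda)^{\beta'}$ on $\BB(x,r)$. Also
$|p|\le(4/r)^{\beta'}$ on the unit ball of $V_v$, so $\max_i|a_i|\le Cr^{-\beta'}$.

Let $\Psi$ be the Taylor polynomial of degree $\beta'$ of $\sum_ia_i\Phi_i$ at $\sigma(x)$, and put
$q=\Psi\circ\sigma$. This is a $G$-invariant polynomial of degree at most
$\beta'\max_i\deg\sigma_i$. For $z\in\BB(x,r)$ we have $\|\sigma(z)-\sigma(x)\|\le Cr$. The
functions $\Phi_i$ are fixed, so Taylor's theorem and \eqref{eq:ext} give
\[
|q(z)-p(\pi(z))|\le Cr^{-\beta'}r^{\beta'+1}=Cr .
\]
Shrink the neighborhood so that $Cr\le c'/4$. Since $y\in\BB(x,r)$, we get $|q(y)-q(x)|\ge c'/2$,
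while $|q|\le(2\Lambda)^{\beta'}+1$ on $\BB(x,r)$. Dividing $q$ by this bound completes the
induction. \qed

\head{The sign group} For $G=\{\pm1\}$, choose the sign of $y$ so that $u=y-x$ and $w=y+x$ satisfy
$r=\|u\|\le\|w\|$. Then $\|x\|\le\|w\|$. The invariant
$\langle z,u\rangle\langle z,w\rangle-\langle x,u\rangle\langle x,w\rangle$ is bounded by
$3r^2\|w\|^2$ on $\BB(x,r)$. At $z=y$ it equals $(r^2\|w\|^2+\langle u,w\rangle^2)/2$. So we may
take $\beta=2$ and $c=1/6$.

\section{Proof of Lemma~\ref{lem:lin}}

The invariant polynomials of degree at most $\beta$ on $\RR^{k\times\kappa}$ form a space of
dimension $D\le(k\kappa+1)^\beta$. Give it the supremum norm on $\BB(x,\tau)$, and choose an
Auerbach basis $q_1,\dots,q_D$. This means that each $q_i$ has norm one, and that the coefficients
of any $q$ in this basis are bounded by the norm of $q$. Define
\[
\phi_{x,\tau}(y)=\big(q_i(y)-q_i(x)\big)_{i\le D}.
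\]
By invariance we may assume that $\|y-x\|=\rho(x,y)$. Then (i) follows from \eqref{eq:cheb}.

For (ii), let $r=\rho(y,y')>0$, and take $q$ from Lemma~\ref{lem:sep} for the pair $(y,y')$. Since
$\BB(x,\tau)\subset\BB(y,2\tau)$, \eqref{eq:cheb} bounds the norm of $q$ by
$\max\{1,4\tau/r\}^\beta$. Expanding $q$ in the basis gives
\[
c\le|q(y)-q(y')|\le D\max\{1,4\tau/r\}^\beta\,\|\phi_{x,\tau}(y)-\phi_{x,\tau}(y')\|_\infty .
\]

For (iii), fix a basis $h_1,\dots,h_D$ of the same space consisting of homogeneous polynomials. If
$h_i$ has degree $j\ge1$, the vector $(h_i(Y_t)-h_i(P_t))_{t\in[n]}$ lies in $\mathcal S^j$. If
$j=0$, it vanishes. The vector $(\phi_{P_t,\tau}(Y_t))_t$ is the image of these $D$ vectors under a
linear map that does not depend on $\cY$. Since $l_j\le l_\beta$, the claim follows. \qed

\section{Proof of Lemma~\ref{lem:half}}

By scaling, assume $R=1$. Constants $C,C_2$ depend only on $G$, and $\theta_0$ is sufficiently
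small. Put $\tau_j=2^j\theta/\sqrt n$, and let $J$ be the least integer with $\tau_J\ge4$. Then
$J\le1/\theta$. Put $\kappa=\lceil\theta^{-3}\rceil$, and take $D\le\theta^{-C}$ from
Lemma~\ref{lem:lin}.

\head{1. Construction of $T_0$} Let $\Pi\in\RR^{N\times\kappa}$ be a random sign projection.
Independently, let $\Gamma\subset T$ contain each index independently with probability
\[
\lambda=\min\Big\{1,\frac{4Dl_\beta}{\theta^2|T|}\Big\}.
\]
The pair $\omega=(\Pi,\Gamma)$ ranges over a finite set. It is auxiliary: the slices in $\Gamma$
are not read. For $j\in[J]$ and $\cY\in\cM$, let
\[
z^j(\cY)=\big(\phi_{P_t\Pi,\tau_j}(Y_t\Pi)\big)_{t\in T}.
\]
The matrices $Y_t\Pi$ are the slices of a model tensor. By Lemma~\ref{lem:lin}(iii), the vectors
$z^j(\cY)$ span a space $U_j$ of dimension at most $Dl_\beta$. Call $t$ \emph{controlled} by
$\omega$ if
\begin{equation}\label{eq:control}
\|z_t\|^2\le\sum_{u\in\Gamma}\|z_u\|^2\quad\text{for all $j\in[J]$ and $z\in U_j$.}
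\end{equation}
Apply Lemma~\ref{lem:loo} to each $U_j$, conditionally on $\Pi$. The expected number of
uncontrolled indices is at most $\theta|T|/2$. Therefore
\[
T_0=\big\{t\in T:\ \Pr\nolimits_\omega[t\text{ is not controlled}]\le\theta\big\}
\]
has at least $|T|/2$ elements. It does not depend on $\cH$. Let $T_\omega$ be the set of indices in
$T_0$ that are controlled by $\omega$.

\head{2. Regular tensors} Let $\mathcal B=\{\cY\in\cM:\dist(\cY,\cP)\le1\}$. Write
$e_t=\rho(H_t,P_t)$ and $r_t(\cY)=\rho(Y_t,P_t)$. Let $e'_t,r'_t,f'_t$ denote $e_t,r_t,f_t$ computed
after multiplying all slices on the right by $\Pi$. Call $\cY\in\mathcal B$ \emph{regular} for
$\omega$ if
\begin{itemize}
\item for every $t$, $\Pi$ preserves squared norms within a factor $1\pm\theta$ on the span of the
rows of $H_t$, $P_t$ and $Y_t$; and
\item $\sum_{t\in\Gamma}r_t(\cY)^2\le10\lambda$.
\end{itemize}
By the projection bound, a union bound over $t$, and Markov's inequality, each fixed
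$\cY\in\mathcal B$ is regular with probability at least $0.8$. If any tensor is regular for
$\omega$, then so is $\cP$.

The rows of $x-gy$ lie in the span of the rows of $x$ and $y$. For regular $\cY$, all squared orbit
distances among $H_t,P_t,Y_t$ are therefore preserved within a factor $1\pm\theta$. With
$a_t=f_t(\cY)+2e_t^2=\rho(H_t,Y_t)^2+e_t^2$, we obtain
\begin{equation}\label{eq:proj}
|f_t|\le a_t,\qquad |f'_t-f_t|\le\theta a_t,\qquad (e'_t)^2\le2e_t^2,\qquad \sum_t(r'_t)^2\le2 .
\end{equation}

\head{3. Covering at one scale} Fix $\omega$ and $j$. For regular $\cY$, Lemma~\ref{lem:lin}(i)
bounds all entries of $z=z^j(\cY)$ by $Z=2(4/\tau_0)^\beta$, and it gives
\[
\sum_{u\in\Gamma}\sum_{i\le D}\min\{z_{u,i}^2,1\}
\le D\beta^4\sum_{u\in\Gamma}\frac{(r'_u)^2}{\tau_j^2}\le\frac{20D\beta^4\lambda}{\tau_j^2}.
\]
By \eqref{eq:control}, each entry $z_{t,i}$ with $t\in T_\omega$ is a linear functional of norm at
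most one of the restriction of $z\in U_j$ to $\Gamma$. Apply Lemma~\ref{lem:cover} to these
functionals, padding with zeros to $p=nD$, and with $\eta=\frac{c}{4D}(\theta^3/4)^\beta$. Both
$1/\eta$ and $\log(9p^3Z/\eta)$ are at most $\theta^{-C}$. The regular tensors thus split into at
most $e^{h_j}$ classes, where
\[
h_j=\theta^{-C_2}\lambda/\tau_j^2 .
\]
Choose a representative of each class, with $\cP$ representing its own class. If $\bar\cY$
represents $\cY$ and $t\in T_\omega$, then Lemma~\ref{lem:lin}(ii) gives
\begin{equation}\label{eq:close}
\min\{r'_t(\cY),r'_t(\bar\cY)\}\le\tau_j\ \Longrightarrow\
\rho(Y_t\Pi,\bar Y_t\Pi)\le\theta^3\tau_j .
\end{equation}

\head{4. Decomposition of the loss} Let $\psi_j(r)=\min\{1,\max\{0,2-2r/\tau_j\}\}$ and
$\chi_j=\psi_j-\psi_{j-1}$. The function $\chi_j$ takes values in $[0,1]$, is
$(4/\tau_j)$-Lipschitz, and vanishes outside $(\tau_j/4,\tau_j)$. On $[0,2]$ we have
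$\psi_0+\sum_{j=1}^J\chi_j=1$. For $t\in T_\omega$, define
\[
u_{j,t}(\cY)=f'_t(\cY)\,\chi_j(r'_t(\cY))\,\mathbf 1[e'_t\le\tau_j/\theta],\qquad
v_{j,t}(\cY)=\tau_j^2\,\mathbf 1[r'_t(\cY)>\tau_j/8].
\]
Set both to zero for $t\in T_0\setminus T_\omega$. The triangle inequality gives
$|f'_t|\le r'_t(2e'_t+r'_t)$. Hence, for regular $\cY$,
\begin{equation}\label{eq:size}
|u_{j,t}|\le3v_{j,t}/\theta,\qquad \sum_tv_{j,t}\le128 .
\end{equation}
The part of $f'_t$ with weight $\psi_0$ has magnitude at most
$2\tau_0e'_t+\tau_0^2\le\theta(e'_t)^2+2\theta/n$. The parts removed by the indicators have
$r'_t<\theta e'_t$, so together they have magnitude at most $3\theta(e'_t)^2$. Thus
\begin{equation}\label{eq:rem}
\Big|f'_t-\sum_{j=1}^Ju_{j,t}\Big|\le8\theta e_t^2+2\theta/n\qquad(t\in T_\omega).
\end{equation}

We claim that if $\bar\cY$ represents $\cY$ at scale $j$, then
\begin{equation}\label{eq:bracket}
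|u_{j,t}(\cY)-u_{j,t}(\bar\cY)|\le40\theta^2v_{j,t}(\bar\cY).
\end{equation}
Suppose that one of the two values on the left is nonzero. Then $e'_t\le\tau_j/\theta$, and one of
$r'_t(\cY),r'_t(\bar\cY)$ lies in $(\tau_j/4,\tau_j)$. By \eqref{eq:close}, both lie in
$(\tau_j/8,2\tau_j)$, so $v_{j,t}(\bar\cY)=\tau_j^2$. The two values of $f'_t$ differ by at most
$\theta^3\tau_j(2e'_t+4\tau_j)\le6\theta^2\tau_j^2$, and each has magnitude at most
$8\tau_j^2/\theta$. The two values of $\chi_j$ differ by at most $4\theta^3$. This proves
\eqref{eq:bracket}.

\head{5. Concentration for fixed $\omega$} Let $\xi_t$ be $u_{j,t}(\bar\cY)$ or $v_{j,t}(\bar\cY)$
for one representative $\bar\cY$. The sum $\sum_tw_t\xi_t$ consists of $d_0$ independent terms. By
\eqref{eq:size}, each has magnitude at most $b=3\tau_j^2|T|/(\theta d_0)$, and their variances sum
to at most $384b/\theta$. Bernstein's inequality gives
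\[
\Pr\Big[\Big|\sum_{t\in T_0}(w_t-1)\xi_t\Big|>\theta^2\Big]
\le2\exp\Big(-\frac{\theta^6d_0}{2310\,\tau_j^2|T|}\Big)\le2e^{-h_j/\theta}.
\]
The last step uses $1/|T|\ge\lambda\theta^2/(4Dl_\beta)$, and it holds once $C_1$ is large enough.

Let $\mathcal E_\omega$ be the event that all these deviations are at most $\theta^2$, for all
scales and representatives. At a scale with only one class, the representative is $\cP$ and
$\xi=0$. At a scale with more than one class, $h_j\ge\ln2$. Consequently,
\[
\Pr[\mathcal E_\omega\text{ fails}]\le4J\cdot2^{1-1/\theta}\le\theta .
\]
On $\mathcal E_\omega$, \eqref{eq:size} and \eqref{eq:bracket} show that every $\cY$ that is
regular for $\omega$ satisfies
\begin{equation}\label{eq:levels}
\sum_{j=1}^J\Big|\sum_{t\in T_0}(w_t-1)u_{j,t}(\cY)\Big|
\le J\big(\theta^2+40\theta^2(256+\theta^2)\big)\le C\theta .
\end{equation}

\head{6. Removal of $\omega$} By Fubini's theorem and Markov's inequality, with probability at
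least $1-10\theta-\sqrt\theta\ge1-2\sqrt\theta$ the weights $w$ satisfy
\[
\Pr\nolimits_\omega[\mathcal E_\omega\text{ holds for }w]\ge0.9,\qquad
W:=\sum_{t\in T_0}w_te_t^2\le\theta^{-1/2}.
\]
Fix such weights, and then fix any $\cY\in\mathcal B$. Put
\[
X=\Big|\sum_{t\in T_0}(w_t-1)f_t(\cY)\Big|,\qquad \Xi=\sum_{t\in T_0}(w_t+1)a_t .
\]
By the definition of $T_0$, the indices in $T_0\setminus T_\omega$ contribute at most $10\theta\Xi$
to $\Xi$, with probability at least $0.9$ over $\omega$. Hence there is an $\omega$ for which this
bound holds, $\cY$ is regular, and $\mathcal E_\omega$ holds. For this $\omega$, the bounds
\eqref{eq:proj}, \eqref{eq:rem} and \eqref{eq:levels}, together with $\sum_{t\in T_0}w_t\le n$,
give
\[
X\le11\theta\Xi+8\theta(W+1)+4\theta+C\theta .
\]
Finally, $\sum_{t\in T_0}f_t(\cY)\le\dist^2(\cH,\cY)\le4$, so $\Xi\le X+2W+10$. Rearranging gives
$X\le C_0\sqrt\theta$. The weights were fixed before $\cY$, so this bound holds on all of
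$\mathcal B$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let all $g_t$ be the identity. Suppose that $\cH$ and $\cH'$ have norm at most $B$ and differ only
in slice $t_0$. Suppose also that their mismatches are $0$ and $\Delta'$, and that
\begin{equation}\label{eq:two}
\rho(H_{t_0},H'_{t_0})>A\Delta'+2\gamma B .
\end{equation}
No output is acceptable for both tensors. Run an accurate method on both with the same random
choices. Both runs succeed with probability at least $1/3$, and the runs coincide unless $t_0$ is
read. So on input $\cH$ the method reads $t_0$ with probability at least $1/3$. If such a pair
exists for every $t_0\in[n]$, then $d\ge n/3$, provided that the method is non-adaptive or that
$\cH$ does not depend on $t_0$.

For (a) and (b), take $N=1$. An infinite compact subgroup of $O(k)$ has a nonzero Lie algebra.
Choose an element $X$ of it with operator norm one, and a unit vector $v$ with $\|Xv\|=1$. Then
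$Xv\perp v$. Comparing norms, and using the group element $e^{(b/a)X}$, we find for $a\ne0$ and
$b\ge0$ that
\begin{equation}\label{eq:rot}
\sqrt{a^2+b^2}-|a|\le\rho(av,\,av+bXv)\le\min\Big\{b,\frac{b^2}{2|a|}\Big\}.
\end{equation}

\head{Part (a)} Let $H_t=(t-t_0)v$, $b=1/(2A)$ and $B=n^{3/2}$. Obtain $\cH'$ by replacing the zero
slice $H_{t_0}$ with $bXv$. By \eqref{eq:rot}, the model tensor with slices $(t-t_0)v+bXv$ shows
that
\[
(\Delta')^2\le\sum_{j\ne0}\frac{b^4}{4j^2}\le b^4 .
\]
Since $b-Ab^2=1/(4A)>2\gamma B$, condition \eqref{eq:two} holds.

\head{Part (b)} Let $h=l/2$, $q=1/(10A)$ and $B=\sqrt h$. Let $J$ be the largest integer with
$q^{3J}\ge10\gamma B$. The assumption on $\gamma$ gives $10\gamma B\le q^3\sqrt\gamma$, so
$J>\log(1/\gamma)/(6\log(10A))$. Let $\bS$ be block diagonal with $h$ identical blocks, each with
rows $(q^{3t},q^t)$ for $t\in[J]$. Then $n=hJ$ and $l_j\le h(j+1)\le jl$.

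Let $H_t=q^{3t}v$ in every block. Fix a block and an index $t_0$ in it. Let $\cY\in\cM$ agree with
$\cH$ on the other blocks, and have slices $q^{3t}v+q^{2t_0+t}Xv$ on this block. Obtain $\cH'$ from
$\cH$ by replacing $H_{t_0}$ with $Y_{t_0}$. By \eqref{eq:rot},
\[
\rho(H_{t_0},Y_{t_0})\ge(\sqrt2-1)q^{3t_0},\qquad
\rho(H_t,Y_t)\le q^{3t_0+|t-t_0|}\quad(t\ne t_0).
\]
Thus $A\Delta'\le2Aq^{3t_0+1}=q^{3t_0}/5$. Also $2\gamma B\le q^{3t_0}/5$. So \eqref{eq:two} holds,
and $d\ge hJ/3$.

\head{Part (c)} We first find slices $x,y_1,\dots,y_b$ such that $x+\sum_{i\in I}y_i$ lies in the
orbit of $x$ for every proper subset $I\subset[b]$, but not for $I=[b]$.

For $b=2$ and nontrivial $G$, choose $x$ and $g$ with $gx\ne x$, and let $y_1=y_2=gx-x$. The point
$2gx-x$ has larger norm than $x$, as required.

For the permutation group, take $N=b$. Index the $2^{2b-1}$ rows by the pairs
$(z,z')\in\{\pm1\}^b\times\{\pm1\}^b$ with $\prod_iz'_i=1$. Let this row of $x$ be $z$. Let this
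row of $y_i$ have the entry $z'_i-z_i$ in column $i$ and zeros elsewhere. For proper $I$, every sign
vector occurs equally often among the rows of $x+\sum_{i\in I}y_i$. For $I=[b]$, only sign vectors
with product one occur.

Now index the slices by $t\in[h]^b$. Let the columns of $\bS$ be the constant vector and the $bh$
indicators $\mathbf 1[t_i=a]$, where $i\in[b]$ and $a\in[h]$. Let $H_t=x$ for all $t$. Given an
index $t^0$, obtain $\cH'$ by replacing that slice with $x+\sum_iy_i$. The model tensor with slices
\[
Y_t=x+\sum_{i=1}^b\mathbf 1[t_i=t^0_i]\,y_i
\]
is at distance zero from $\cH'$, so $\Delta'=0$. The left side of \eqref{eq:two} is a positive
constant, and we may take $B=O(\sqrt n)$. Hence \eqref{eq:two} holds for $\gamma<c_G/\sqrt n$, and
$d\ge h^b/3$. \qed

\end{document}
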